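# Beam Hopping in Robust MIMO Cognitive Radio: Largest Gain and Schedule Length Under Global Interference Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—Worst-case robust designs of MIMO Cognitive Radio (CR) networks assign one transmit covariance matrix to each secondary user (SU). We determine how much sum-rate this restriction can cost. We let the SUs hop jointly among covariance profiles, with interference treated as noise, power limits enforced in every slot, and the usual robust global interference constraints imposed on the frame-averaged covariances. Consider $n$ transmit antennas per SU and $P$ primary users (PUs), with ellipsoidal uncertainty regions prescribed up to path loss. We prove that the supremum, over all networks, of the ratio between the hopping and the globally optimal static sum-rate is exactly $1+c_1+\cdots+c_P$, where $c_p\in[1,n]$ is an explicit function of the region of PU $p$. For single-antenna PUs this is $nP+1$ at every positive uncertainty radius, against $P+1$ with perfect channel state information (CSI). If every SU-to-PU channel has at least $n$ outputs, hopping attains the perfect-CSI optimum of the least favorable channel. We also bound the schedule length from below. With perfect CSI, $P+1$ slots are always enough. With one PU and $c_1>1$, there are networks of $I$ SUs in which long schedules gain almost a factor $c_1$, but any appreciable gain needs $\Omega(I)$ slots; this order is tight. The extremal networks have strong, specially designed cross-channels, and the extremal rate ratios are approached at low SNR.**

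***Index Terms*—Beam Hopping, Cognitive Radio, Expander Graphs, Interference Alignment, Least Favorable Channel, Robust Design.**

## I. Introduction

In an underlay CR system, the SUs must keep the interference at each PU below a limit while knowing their channels to the PUs only approximately. Yang, Scutari, Song, and Palomar [1] model this requirement by robust *global* constraints: the aggregate interference must be tolerable for all channels in given ellipsoids. They propose a pricing game and a sum-rate maximization, and use the second to assess the first. In their simulations the two differ by at most 10%.

Both designs are *static*: each SU keeps one covariance matrix throughout the transmission. The global optimum of the sum-rate problem therefore bounds all the algorithms of [1]. This paper asks how far that optimum can be exceeded under the same constraints and with the same CSI.

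There is room for improvement because a robust constraint charges each beam as if the whole channel error pointed along it. One error cannot point along $n$ orthogonal beams, so an SU that spreads its power is charged less. Spreading it within one slot may destroy the alignment of interference in the secondary network. Hopping from one aligned configuration to another spreads the power and preserves the alignment. Our results are as follows.

**Gain of hopping.** We attach a factor $c\in[1,n]$ to each uncertainty region and prove that the supremum of the gain over the static optimum is $1+\sum_p c_p$ (Theorem 3). When the SU-to-PU channels have at least $n$ outputs, even perfect CSI cannot improve on hopping in the worst case (Theorem 5).

**Length of the schedule.** With perfect CSI, the number of slots needed is independent of the number $I$ of SUs. For every region with $c>1$, we construct networks with one PU in which any appreciable gain needs $\Omega(I)$ slots (Theorem 8). In these networks the static problem has a negligible duality gap, yet hopping exceeds its Lagrangian dual bound.

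Both constructions use strong cross-channels that confine the SUs to a prescribed list of beam patterns. We also show that a power gain survives with i.i.d. Rayleigh cross-channels, in a regime of many users, strong interference, low-rank estimates, and a large interference limit (Theorem 10).

*Notations:* $[n]=\{1,\ldots,n\}$, $\mathbf e_a$ is a coordinate vector, and $\mathbf 1$ is the all-one vector. The norm $\|\cdot\|$ is Euclidean or Frobenius. Logarithms are natural.

Section II formulates the problem. Sections III and IV treat the gain and the schedule length, Section V gives two further examples, and Section VI concludes.

## II. System Model and Problem Formulation

### A. System model

We use the model of [1], with $I$ SUs having $n$ transmit antennas each, and $P$ PUs. For a covariance profile $\mathbf Q=(\mathbf Q_i)_{i=1}^I$, the rate of SU $i$ is

$$r_i(\mathbf Q_i,\mathbf Q_{-i})=\log\det\big(\mathbf I+\mathbf H_{ii}^H\mathbf R_i^{-1}\mathbf H_{ii}\mathbf Q_i\big),\qquad \mathbf R_i=\mathbf R_{n_i}+\sum_{j\ne i}\mathbf H_{ij}\mathbf Q_j\mathbf H_{ij}^H,$$

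where $\mathbf R_{n_i}\succ\mathbf 0$. The sum-rate is $U(\mathbf Q)=\sum_i r_i$. The local set $\mathcal Q_i$ consists of the matrices $\mathbf Q_i\succeq\mathbf 0$ with $\operatorname{tr}\mathbf Q_i\le P_i^{\rm tot}$, possibly subject also to peak and per-antenna limits.

The effective channel from SU $i$ to PU $p$ lies in a region $\mathcal U_{pi}$ of the form

$$\mathcal U=\big\{\mathbf B\in\mathbb C^{m\times n}:\operatorname{tr}\big((\mathbf B-\widehat{\mathbf B})\mathbf T(\mathbf B-\widehat{\mathbf B})^H\big)\le\varepsilon^2\big\},\qquad \mathbf T\succ\mathbf 0. \tag{1}$$

Its worst-case interference is $\phi(\mathbf X)=\max_{\mathbf B\in\mathcal U}\operatorname{tr}(\mathbf B\mathbf X\mathbf B^H)$. This function is convex, positively homogeneous, and monotone in the semidefinite order. We write $\phi_{pi}$ for the function of $\mathcal U_{pi}$. Perfect CSI means $\varepsilon=0$. The robust global constraints are

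$$\sum_{i=1}^I\phi_{pi}(\mathbf Q_i)\le I_p^{\max},\qquad p\in[P], \tag{2}$$

with $I_p^{\max}>0$.

### B. Static and hopping designs

A *$K$-slot schedule* uses a profile $\mathbf Q^k\in\prod_i\mathcal Q_i$ during a fraction $\alpha_k\ge0$ of the frame, where $\sum_{k=1}^K\alpha_k=1$. The transmit covariance of SU $i$ over the frame is $\overline{\mathbf Q}_i=\sum_k\alpha_k\mathbf Q_i^k$. The schedule is *feasible* if $\overline{\mathbf Q}$ satisfies (2). Define

$$V_K=\max_{\text{feasible }K\text{-slot schedules}}\ \sum_k\alpha_kU(\mathbf Q^k),\qquad V_\infty=\sup_K V_K.$$

Thus $V_1$ is the global optimum of the social problem [1, (8)]. It also bounds the sum-rate of every equilibrium of the pricing game in [1].

Feasibility means that, for every admissible channel that is constant over the frame, the average interference power at each PU respects its limit. If a PU requires (2) separately in every slot, our results do not apply.

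**Related Works.** The robust designs in [1]–[3] are static. With perfect CSI, time sharing and its connection to Lagrangian duality are well understood [4], [5]. Time-varying beams emulate a higher-rank covariance in multicasting [6]. Randomization is known to help in nonconvex robust problems [7], and for mixed-integer problems its value has been bounded through convex relaxations [8]. The ideas of time sharing and randomization are therefore not new. We are not aware of earlier work that determines the largest gain, or the necessary number of slots, under (1)–(2).

## III. The Gain of Hopping

### A. The uncertainty factor

**Definition 1.** The *uncertainty factor* $c(\mathcal U)$ is the smallest $c\ge1$ such that $\sum_k\phi(\mathbf X_k)\le c\,\phi(\sum_k\mathbf X_k)$ for all finite families $\mathbf X_k\succeq\mathbf 0$.

Multiplying $\mathcal U$ by a positive path loss leaves this factor unchanged.

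**Proposition 2.** *Let $\varepsilon>0$. Let $b_1\ge\cdots\ge b_n$ be the singular values of $\widehat{\mathbf B}\mathbf T^{1/2}$, padded with zeros, and let $\rho=\operatorname{rank}\widehat{\mathbf B}$. Then $c=c(\mathcal U)$ has the following properties.*

**(a):** *It is given by*

$$c=\max_{\mathbf q\ge\mathbf 0,\ \mathbf q\neq\mathbf 0}\ \frac{\Big(\sqrt{\sum_\ell q_\ell b_\ell^2}+\varepsilon\sqrt{\sum_\ell q_\ell}\Big)^2}{\max_{\mathbf d\in\mathbb R^n,\ \|\mathbf d\|\le\varepsilon}\sum_\ell q_\ell(b_\ell+d_\ell)^2}. \tag{3}$$

**(b):** *There are beams $\mathbf v_1,\ldots,\mathbf v_n$ and a vector $\mathbf h$ such that, for all $a\in[n]$,*

$$\phi(\mathbf v_a\mathbf v_a^H)=c,\qquad |\mathbf h^H\mathbf v_a|=1,\qquad \phi\Big(\frac1n\sum_{\ell=1}^n\mathbf v_\ell\mathbf v_\ell^H\Big)=1. \tag{4}$$

**(c):** *We have $c\le n$, with equality if $\rho\le1$. For $\rho\ge1$,*

$$n-\rho+1\le c\le n-\rho+(1+\varepsilon/b_\rho)^2.$$

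*Proof:* See Appendix A. ∎

If $\varepsilon=0$ and $\widehat{\mathbf B}\ne\mathbf 0$, then $\phi$ is linear, $c=1$, and (4) holds with $n$ equal beams.

### B. The largest gain

**Theorem 3.**

**(a):** *Let $c_p=\max_i c(\mathcal U_{pi})$. Every network satisfies*

$$V_\infty\le\min\Big\{I,\ 1+\sum_{p=1}^Pc_p\Big\}\,V_1\le(nP+1)V_1.$$

**(b):** *Let $\mathcal U_1,\ldots,\mathcal U_P\ne\{\mathbf 0\}$ be any regions of the form (1), and let $\delta>0$. There is a network in which each $\mathcal U_{pi}$ is a positive multiple of $\mathcal U_p$ and*

$$V_{nP+1}\ge\Big(1+\sum_{p=1}^Pc(\mathcal U_p)-\delta\Big)V_1>0.$$

*Every secondary node of this network has $n$ antennas, and the only local constraints are on total power. Here $\delta<1$ without loss of generality.*

*Proof:* We prove (a); part (b) is in Appendix C. Given $\mathbf Q\in\prod_i\mathcal Q_i$, set

$$\lambda=1+\sum_p\frac{1}{I_p^{\max}}\sum_i\phi_{pi}(\mathbf Q_i).$$

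The profile $\mathbf Q/\lambda$ is feasible. Each $r_i$ decreases with the interference, is concave in $\mathbf Q_i$, and vanishes at $\mathbf Q_i=\mathbf 0$. Hence $V_1\ge U(\mathbf Q/\lambda)\ge U(\mathbf Q)/\lambda$, that is,

$$U(\mathbf Q)\le V_1\Big(1+\sum_p\frac{1}{I_p^{\max}}\sum_i\phi_{pi}(\mathbf Q_i)\Big). \tag{5}$$

Average (5) over a feasible schedule. Definition 1 gives $\sum_k\alpha_k\phi_{pi}(\mathbf Q_i^k)\le c_p\phi_{pi}(\overline{\mathbf Q}_i)$, and (2) then gives the factor $1+\sum_pc_p$.

The average rate of each SU is also at most $r_i(\overline{\mathbf Q}_i,\mathbf 0)\le V_1$, which gives the factor $I$. ∎

*Remark 4 (On the size of the gain).* For a single-antenna PU, and for the steering-vector and receive-beamformer metrics of [1], we have $m=1$. Then $c=n$ for every $\varepsilon>0$. The supremum of the gain thus jumps from $P+1$ to $nP+1$ as soon as the channels are uncertain; the extremal network depends on $\varepsilon$.

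For the parameters simulated in [1] ($m=n=4$, $\mathbf T=\mathbf I$, $\varepsilon=0.1\|\widehat{\mathbf B}\|$), formula (3) gives $c=4$ for a rank-one estimate. It gives $c=(1.2/1.1)^2\approx1.19$ for an estimate with equal singular values.

Large gains require strong interference. If $\mathbf R_i\preceq(1+\kappa)\mathbf R_{n_i}$ for all $i$ and all locally feasible profiles, then any feasible schedule achieves at most $\sum_i r_i(\overline{\mathbf Q}_i,\mathbf 0)\le(1+\kappa)U(\overline{\mathbf Q})\le(1+\kappa)V_1$.

### C. A converse: perfect CSI does no better in the worst case

For $\mathbf B=(\mathbf B_{pi})\in\prod_{p,i}\mathcal U_{pi}$, let $V_\infty(\mathbf B)$ be the hopping optimum when the SUs know that the channels equal $\mathbf B$. The next proof uses the convexity of balls in the Bures–Wasserstein distance, which follows from classical facts collected in [9].

**Theorem 5.** *If $m\ge n$ for every region $\mathcal U_{pi}$, then $V_\infty=\min_{\mathbf B}V_\infty(\mathbf B)$.*

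*Proof:* A robustly feasible schedule is feasible for every $\mathbf B$, so $V_\infty\le V_\infty(\mathbf B)$.

For the reverse inequality, we first show that the compact set $\mathcal W=\{\mathbf B^H\mathbf B:\mathbf B\in\mathcal U\}$ is convex. By a congruence we may take $\mathbf T=\mathbf I$. Since $m\ge n$, the solutions of $\mathbf B^H\mathbf B=\mathbf W$ are the matrices $\mathbf Z\mathbf W^{1/2}$ with $\mathbf Z^H\mathbf Z=\mathbf I_n$. The singular value decomposition gives

$$\min_{\mathbf Z}\|\mathbf Z\mathbf W^{1/2}-\widehat{\mathbf B}\|^2=\operatorname{tr}\mathbf W+\|\widehat{\mathbf B}\|^2-2\operatorname{tr}\big[(\widehat{\mathbf B}\mathbf W\widehat{\mathbf B}^H)^{1/2}\big].$$

The right side is convex in $\mathbf W\succeq\mathbf 0$, and $\mathcal W$ is its sublevel set at $\varepsilon^2$.

Let $\mathcal C$ be the convex hull of the pairs $(\mathbf Q,U(\mathbf Q))$ with $\mathbf Q\in\prod_i\mathcal Q_i$. It is compact, and $V_\infty$ is the largest $u$ such that $(\mathbf Q,u)\in\mathcal C$ for some $\mathbf Q$ satisfying (2). The zero profile satisfies (2) strictly, so there are multipliers $\mu_p\ge0$ with

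$$V_\infty=\max_{(\mathbf Q,u)\in\mathcal C}\ \min_{\mathbf W_{pi}\in\mathcal W_{pi}}\Big[u+\sum_p\mu_p\Big(I_p^{\max}-\sum_i\operatorname{tr}(\mathbf W_{pi}\mathbf Q_i)\Big)\Big].$$

The bracket is affine in each of the two arguments, so the minimax theorem lets us exchange the extrema. Let $\mathbf B^\star$ correspond to a minimizing $\mathbf W$. Weak duality for the known channel $\mathbf B^\star$ gives $V_\infty(\mathbf B^\star)\le V_\infty$. ∎

*Remark 6 (On the antenna condition).* The conclusion can fail whenever $m<n$. Take one SU and one PU, with $\mathbf H_{11}=\mathbf R_{n_1}=\mathbf T=\mathbf I$, $\varepsilon>0$, and only a total power constraint. Null steering gives $V_\infty(\mathbf B)\ge\log(1+P_1^{\rm tot})$ for every $\mathbf B$. On the other hand, $\phi\ge\varepsilon^2\lambda_{\max}$ gives $V_\infty\le n\log(1+I_1^{\max}/\varepsilon^2)$, whatever the power budget.

## IV. The Length of the Schedule

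We begin with the standard Carathéodory-type upper bounds.

**Proposition 7.** *Every network satisfies $V_\infty=V_{n^2I+1}$. With perfect CSI, $V_\infty=V_{P+1}$.*

*Proof:* Fix the profiles of a feasible schedule and optimize the fractions $\alpha_k$, holding $\overline{\mathbf Q}$ fixed. This linear program has $n^2I+1$ real equality constraints, so it has a solution with at most that many nonzero entries. With perfect CSI, (2) is itself linear in the fractions, and the same argument applies with $P+1$ constraints. ∎

The next theorem shows that linear growth in $I$ is unavoidable, even if we ask for only a small part of the gain.

**Theorem 8.** *Fix a region $\mathcal U$ with $c=c(\mathcal U)>1$, an SNR $s>0$, and $\delta>0$. There are constants $\beta>0$ and $A\in\mathbb N$ with the following property. For infinitely many $I$, some network with one PU and $I$ SUs, all with region $\mathcal U$ and $n$ antennas at both ends, satisfies*

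$$V_\infty\ge A\big[\log(1+s)-\delta\big],$$

*whereas, for every $1\le K\le\beta I$,*

$$A\big[\log(1+s/c)-\delta\big]\le V_1\le V_K\le A\big[\log(1+s/c)+\delta\big].$$

*Proof:* See Appendix C. ∎

A long schedule thus raises the SNR of $A$ simultaneous links by $10\log_{10}c$ dB, while short schedules do essentially no better than a static design. Taking $s$ small and $\delta\ll s$ brings $V_\infty/V_K$ arbitrarily close to $c$.

The reason is that an SU benefits only if the schedule visits several of its beams. We arrange the aligned configurations on an expander graph, so that any small collection of them uses most of its SUs with one beam only.

*Remark 9 (On the dual bound).* Let $V_{\rm dual}$ be the Lagrangian bound for the static problem, obtained by relaxing (2). It equals the time-sharing optimum under the constraints $\sum_k\alpha_k\sum_i\phi_{pi}(\mathbf Q_i^k)\le I_p^{\max}$ (cf. [4]). These constraints allow the channel error to change with the slot. They imply (2) and are linear in the fractions, so $V_{\rm dual}\le V_{P+1}$. For large $I$, the networks of Theorem 8 therefore have a negligible duality gap, while hopping can exceed the dual bound by almost a factor $c$.

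**Discussion on the implementation.** Hopping needs a common slot index among the SUs. It needs no additional SU-to-PU CSI, and each SU still enters the constraint of PU $p$ through the single number $\phi_{pi}(\overline{\mathbf Q}_i)$. Finding an optimal schedule remains a nonconvex problem, for which we do not propose an algorithm.

For fixed $K$, the value $V_K$ is continuous in the secondary channels. The conclusions of Theorems 3(b) and 8 therefore hold on open sets of channels, which include full-rank ones. The noise can be made white by receiver whitening.

## V. Further Examples

### A. A small explicit network

The proof of Theorem 3(b) uses many SUs. The following network approaches a gain of $n/4$ or more with only $I=n\ge2$ SUs. By Theorem 3(a), this is optimal for that number of users up to a factor four.

Take one PU with $\phi=\lambda_{\max}$ (that is, $\widehat{\mathbf B}=\mathbf 0$, $\mathbf T=\mathbf I$, $\varepsilon=1$) and $I^{\max}=n$. Limit each antenna to unit power, and set

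$$\mathbf R_{n_i}=\mathbf I,\qquad \mathbf H_{ii}=\sqrt\sigma\,\mathbf e_1\mathbf e_1^T,\qquad \mathbf H_{ij}=\sqrt L\operatorname{diag}\Big(1,\tfrac1{\sqrt{n-1}},\ldots,\tfrac1{\sqrt{n-1}}\Big).$$

Let all SUs hop together through the $n$ Fourier beams with unit-modulus entries. Then $\overline{\mathbf Q}_i=\mathbf I$, which is feasible. In each slot the interference occupies one direction, and projecting it out keeps half of the signal power. Hence $V_n\ge n\log(1+\sigma/2)$.

In a static design we may take $\mathbf Q_i=\mathbf v_i\mathbf v_i^H$. Indeed, choose $\mathbf v_i=\mathbf Q_i\mathbf e_1/\sqrt{[\mathbf Q_i]_{11}}$, or $\mathbf v_i=\mathbf 0$ if $[\mathbf Q_i]_{11}=0$. This preserves the useful signal and gives $\mathbf v_i\mathbf v_i^H\preceq\mathbf Q_i$.

Pass to a limit of optimal beams as $L\to\infty$. Let $p_i=|v_{i1}|^2$. SUs with $p_i=0$ have limiting rate zero. For the others, define $\theta_i$ by $\|\mathbf v_i\|^2=p_i(1+(n-1)\theta_i)$, and let $j$ minimize $\theta_j$. The interference from $j$ alone bounds the limiting SINR of each $i\ne j$ by

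$$\frac{\sigma p_i\theta_j}{1+\theta_j}\le\frac{\sigma p_i\theta_i}{1+\theta_i}\le\frac{\sigma\|\mathbf v_i\|^2}{n}.$$

Since $\sum_i\|\mathbf v_i\|^2\le n$ and $r_j\le\sigma$, we obtain $\limsup_LV_1\le2\sigma$. The claim follows as $\sigma\to0$.

### B. Rayleigh cross-channels

**Theorem 10.** *Let $n\ge2$ and $D=2n-1$. Let $\mathbf H_{ii}=\mathbf R_{n_i}=\mathbf I_n$ and $\mathbf H_{ij}=\sqrt L\,\mathbf G_{ij}$, where all entries of the $\mathbf G_{ij}$ are independent $\mathcal{CN}(0,1)$. Take one PU, with $\mathbf T=\mathbf I$, a common radius $\varepsilon>0$, and deterministic estimates of uniformly bounded norm and rank at most $\rho<n$. Suppose that $J=I^{\max}/\varepsilon^2\ge D^D$, and that the only local constraints are power budgets $P_i^{\rm tot}\ge nJ$. For each $\delta\in(0,1)$, with probability tending to one as $I\to\infty$,*

$$\limsup_{L\to\infty}V_1\le D\log\Big(1+\frac JD\Big),\qquad \inf_{L>0}V_\infty\ge D\log\Big(1+\frac{(1-\delta)(n-\rho)J}{D}\Big).$$

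*Proof:* See Appendix D. ∎

For four-antenna SUs and a single-antenna PU, this is a power gain of almost three (4.8 dB). The number of users required by the proof is very large.

## VI. Conclusions

Under robust global constraints on the average interference, hopping can improve the best static design by a factor approaching $1+\sum_pc_p$, and by no more. When the SU-to-PU channels have at least $n$ outputs, perfect CSI adds nothing further in the worst case. The improvement can require a schedule whose length is proportional to the number of SUs, which never happens with perfect CSI and fixed $P$. These are extremal results. The size of the gain in typical networks of moderate size remains open.

## Appendix A: Proof of Proposition 2

An invertible change of transmit coordinates reduces the problem to $\mathbf T=\mathbf I$, with $\widehat{\mathbf B}$ having orthogonal columns of norms $b_\ell$. The vector $\mathbf h$ is transformed so as to preserve $\mathbf h^H\mathbf v$. Maximizing column by column shows that the denominator of (3) is $\phi(\operatorname{diag}\mathbf q)$.

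**(a) and (b):** Denote the right side of (3) by $c^\star$, and put

$$\psi(\mathbf X)=\Big(\sqrt{\operatorname{tr}(\widehat{\mathbf B}\mathbf X\widehat{\mathbf B}^H)}+\varepsilon\sqrt{\operatorname{tr}\mathbf X}\Big)^2.$$

The triangle inequality gives $\phi\le\psi$, with equality on rank-one matrices. The function $\psi$ is superadditive, because the geometric mean is. It depends only on the diagonal part $\mathbf X_0$ of $\mathbf X$.

For a diagonal sign matrix $\mathbf S$, the matrices $\widehat{\mathbf B}\mathbf S$ and $\widehat{\mathbf B}$ have the same Gram matrix. They therefore differ by a unitary factor on the left, so $\phi(\mathbf S\mathbf X\mathbf S)=\phi(\mathbf X)$. Averaging over $\mathbf S$ gives $\phi(\mathbf X_0)\le\phi(\mathbf X)$. Hence, for $\mathbf X=\sum_{k\ge1}\mathbf X_k$,

$$\sum_{k\ge1}\phi(\mathbf X_k)\le\psi(\mathbf X)=\psi(\mathbf X_0)\le c^\star\phi(\mathbf X_0)\le c^\star\phi(\mathbf X).$$

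Conversely, take a maximizer $\mathbf q$ of (3), scaled so that $\phi(\operatorname{diag}\mathbf q)=1$. Let $\omega$ be a primitive $n$-th root of unity, and set $[\mathbf v_a]_\ell=\sqrt{q_\ell}\,\omega^{a\ell}$. The matrices $\mathbf v_a\mathbf v_a^H$ average to $\operatorname{diag}\mathbf q$, and $\phi(\mathbf v_a\mathbf v_a^H)=\psi(\operatorname{diag}\mathbf q)=c^\star$. Thus $c=c^\star$, and (4) holds with $\mathbf h=\mathbf e_\ell/\sqrt{q_\ell}$ for any $\ell$ with $q_\ell>0$.

**(c):** Write $X=\sum_\ell q_\ell b_\ell^2$ and $Y=\sum_\ell q_\ell$. In the denominator of (3) we may take $d_\ell\ge0$, and the problem is then concave in the variables $d_\ell^2$. Lagrangian duality gives

$$\phi(\operatorname{diag}\mathbf q)=\inf_{\eta>q_{\max}}\ \eta\Big(\varepsilon^2+\sum_\ell\frac{q_\ell b_\ell^2}{\eta-q_\ell}\Big). \tag{6}$$

For each $\eta>q_{\max}$, the Cauchy–Schwarz inequality yields

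$$(\sqrt X+\varepsilon\sqrt Y)^2\le\Big(\frac X{\eta-q_{\min}}+\varepsilon^2\Big)(\eta-q_{\min}+Y).$$

The first factor is at most the parenthesis in (6). The second is at most $\eta+(n-1)q_{\max}\le n\eta$. Hence $c\le n$. If $\rho=0$, the choice $\mathbf q=\mathbf 1$ gives equality.

The bound $c\ge n-\rho+1$ is trivial for $\rho=n$. For $1\le\rho<n$, take $q_\ell=0$ for $\ell<\rho$, $q_\rho=\theta$, and $q_\ell=1$ for $\ell>\rho$. By the intermediate value theorem, some $\theta\in(0,1)$ satisfies $\sqrt{XY}=\varepsilon(1-\theta)$. For this value,

$$(\sqrt X+\varepsilon\sqrt Y)^2=\Big(\frac X{1-\theta}+\varepsilon^2\Big)(1-\theta+Y).$$

The second factor equals $n-\rho+1$. The first is at least $\phi(\operatorname{diag}\mathbf q)$, by letting $\eta\downarrow1$ in (6). This proves the lower bound, and hence $c=n$ for $\rho=1$.

Finally, let $Y_0=\sum_{\ell>\rho}q_\ell$. Then $\sqrt X+\varepsilon\sqrt Y\le(1+\varepsilon/b_\rho)\sqrt X+\varepsilon\sqrt{Y_0}$. Spreading $\mathbf d$ evenly over the last $n-\rho$ coordinates gives $\phi(\operatorname{diag}\mathbf q)\ge X+\varepsilon^2Y_0/(n-\rho)$. Cauchy–Schwarz now gives the remaining upper bound. When $\rho=n$, omit the terms in $Y_0$. ∎

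## Appendix B: Networks with Prescribed Beam Patterns

**Data.** Take finite sets of *patterns* and *groups*. Each group $g$ has a vector $\mathbf h_g\in\mathbb C^n$ and a list of patterns $t(g,1),\ldots,t(g,n)$, with repetitions allowed. We write $g\in t$ if $t$ is on this list. A beam $\mathbf v_{g,t}\in\mathbb C^n$ is given for each $g\in t$, and we set $\mathbf v_{g,t}=\mathbf 0$ otherwise. Let $\boldsymbol\Pi_{g,t}$ be the orthogonal projector onto $\mathbf v_{g,t}^\perp$.

Two groups are *neighbors* if they share a pattern, so each group is its own neighbor. Suppose that no group has more than $\Delta$ neighbors.

**A coloring.** Fix an integer $N>n$ and let $w=\lceil3n^2\log N\rceil+1$. There is a coloring $\chi:[N]^2\to[n]^2$ such that, for any two $w$-subsets $S,S'$ of $[N]$, every color occurs on some pair $(x,y)\in S\times S'$ with $x\ne y$. This is the random-coloring argument of Erdős [10]: a uniformly random coloring fails with probability at most

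$$n^2N^{2w}e^{-w(w-1)/n^2}\le n^2N^{-w}<1.$$

**The network.** The SUs are the pairs $i=(g,x)$ with $x\in[N]$. For $L>0$, set

$$\mathbf R_{n_i}=\mathbf 1\mathbf 1^T+L^{-1}\mathbf I_n,\qquad \mathbf H_{ii}=\mathbf 1\mathbf h_g^H.$$

For $j=(g',y)\ne i$, with $\chi(x,y)=(a,b)$, set

$$\mathbf H_{ij}=\begin{cases}\sqrt L\,\mathbf e_a\mathbf e_b^T\boldsymbol\Pi_{g',t(g,a)}&\text{if $g$ and $g'$ are neighbors},\\ \sqrt L\,\mathbf 1\mathbf h_{g'}^H&\text{otherwise.}\end{cases}$$

Write $s_i(\mathbf Q)=\mathbf h_g^H\mathbf Q_i\mathbf h_g$ and $s_{\max}=\max_{i=(g,x)}\|\mathbf h_g\|^2P_i^{\rm tot}$. We say that SU $i$ *follows pattern $t$ at level $z\ge0$* if $\mathbf Q_i=z\,\mathbf v_{g,t}\mathbf v_{g,t}^H$.

**Lemma 11.**

**(a):** *If all SUs follow the same pattern, then $r_i\ge\log\big(1+s_i(\mathbf Q)/(1+L^{-1})\big)$ for every $i$.*

**(b):** *Fix $K$, the power budgets, and the constraints (2), all independently of $L$. There are a feasible schedule $(\alpha_k,\mathbf Q^k)_{k=1}^K$, patterns $t_k$, and sets $\mathcal A_k$ of SUs such that*

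$$\limsup_{L\to\infty}V_K\le\sum_k\alpha_k\sum_{i\in\mathcal A_k}\log\big(1+s_i(\mathbf Q^k)\big)+\Delta nw\,s_{\max}. \tag{7}$$

*Each SU in $\mathcal A_k$ belongs to a group $g\in t_k$ and follows $t_k$ in slot $k$.*

*Proof:* The rate of SU $i$ is $\log\big(1+s_i(\mathbf Q)\,\mathbf 1^T\mathbf R_i^{-1}\mathbf 1\big)$.

(a): Let the common pattern be $t$. The claim is trivial if $g\notin t$, so let $t=t(g,a)$. Groups that are not neighbors of $g$ are silent. The projectors remove all the remaining interference on receive antenna $a$. Hence $\mathbf 1^T\mathbf R_i^{-1}\mathbf 1\ge1/[\mathbf R_i]_{aa}=1/(1+L^{-1})$.

(b): The feasible $K$-slot schedules form a compact set that does not depend on $L$. Choose a sequence $L\to\infty$ along which $V_K$ tends to its limit superior and optimal schedules converge. We use the limit schedule. Fix one of its profiles $\mathbf Q$.

Call antenna $a$ of SU $i$ *hit* if some SU $j\ne i$ in a neighboring group has $[\mathbf H_{ij}\mathbf Q_j\mathbf H_{ij}^H]_{aa}>0$. This does not depend on $L$. Call SU $i$ *served* if all of the following hold:

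1. $s_i(\mathbf Q)>0$;
2. some antenna of $i$ is not hit;
3. $s_j(\mathbf Q)=0$ for every $j$ in a non-neighboring group.

If $\mathbf R_i\succeq\gamma\mathbf 1\mathbf 1^T$, then $\mathbf 1^T\mathbf R_i^{-1}\mathbf 1\le1/\gamma$. We can always take $\gamma=1$. If condition 2 or 3 fails, we can take $\gamma\to\infty$ along the sequence. Thus the limiting rate is at most $\log(1+s_i(\mathbf Q))\le s_{\max}$ for a served SU, and it is zero for every other SU.

By conditions 1 and 3, any two served SUs lie in neighboring groups. They therefore occupy at most $\Delta$ groups. If every group has fewer than $nw$ served SUs, take $\mathcal A=\emptyset$ and any pattern.

Otherwise, some $w$ served SUs of one group $g$ have the same antenna $a$ not hit. Set $t=t(g,a)$. For each neighbor $g'$ of $g$ and each $b\in[n]$, fewer than $w$ SUs $j$ of $g'$ satisfy

$$[\boldsymbol\Pi_{g',t}\mathbf Q_j\boldsymbol\Pi_{g',t}]_{bb}>0.$$

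Indeed, if there were $w$ of them, a pair of color $(a,b)$ would hit one of those $w$ antennas.

A positive semidefinite matrix with zero diagonal is zero. Hence all but at most $\Delta nw$ served SUs satisfy $\boldsymbol\Pi_{g',t}\mathbf Q_j\boldsymbol\Pi_{g',t}=\mathbf 0$, which means that they follow $t$. Since $s_j(\mathbf Q)>0$, their groups belong to $t$. Let $\mathcal A$ be the set of these SUs. Summing over the slots gives (7). ∎

## Appendix C: Proof of Theorem 3(b) and Theorem 8

*Proof of Theorem 3(b):* Let $c_p=c(\mathcal U_p)$, and let $\mathbf v_{p,a}$ and $\widetilde{\mathbf h}_p$ satisfy (4) for $\mathcal U_p$. Fix $M>P$ and $\sigma>0$. Apply Appendix B with the patterns $0$ and $(p,a)\in[P]\times[n]$, and with the following groups.

- Group $0$ lists pattern $0$ repeatedly. Its beam is $\mathbf e_1$, its vector is $\mathbf h_0=\sqrt\sigma\,\mathbf e_1$, and its power budget is $1$.
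- Group $p\in[P]$ lists the patterns $(p,a)$, with beams $\mathbf v_{p,a}$. Its vector is $\mathbf h_p=\sqrt{\sigma c_p}\,\widetilde{\mathbf h}_p$, and its power budget is $M\max_a\|\mathbf v_{p,a}\|^2$.

Here $\Delta=1$ and $s_{\max}=C\sigma$, where $C$ does not depend on $N$, $\sigma$, or $L$.

Set $I_p^{\max}=(1+1/M)N$. The SUs of group $p$ have region $\mathcal U_p$ toward PU $p$. All other SUs have region $\zeta\,\mathcal U_p$ toward it, with $\zeta>0$ so small that their total worst-case interference never exceeds $N/M$.

Use each pattern $(p,a)$ at level $M$ for a fraction $1/(nM)$ of the frame, and pattern $0$ at level $1$ for the remainder. By (4), each SU of group $p$ contributes $1$ to the constraint of PU $p$, so the schedule is feasible. Lemma 11(a) gives

$$\liminf_{L\to\infty}V_{nP+1}\ge N\Big[\Big(1-\frac PM\Big)\log(1+\sigma)+\frac1M\sum_p\log(1+\sigma c_pM)\Big]. \tag{8}$$

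Now apply Lemma 11(b) with $K=1$. If the pattern is $0$, the sum in (7) is at most $\sigma N$. If the pattern is $(p,a)$, each SU in $\mathcal A_1$ has $s_i(\mathbf Q)=\sigma\phi_{pi}(\mathbf Q_i)$ by (4), so the sum is at most $\sigma I_p^{\max}$. Hence

$$\limsup_{L\to\infty}V_1\le\sigma N\Big(1+\frac1M+\frac{Cnw}N\Big). \tag{9}$$

The ratio of the right sides of (8) and (9) tends to $1+\sum_pc_p$ when we let $N\to\infty$, then $\sigma\to0$, and then $M\to\infty$. Suitable finite values of $M$, $\sigma$, $N$, and $L$ prove the claim. ∎

*Proof of Theorem 8:* Since $c>1$, we have $n\ge2$. Take $\mathbf v_a$ and $\mathbf h$ from (4). Every group will have vector $\sqrt s\,\mathbf h$ and power budget $\max_a\|\mathbf v_a\|^2$, so $s_{\max}$ depends only on $s$ and $\mathcal U$. Choose, in this order:

- a rational $\theta\in(0,1)$ with $\theta s_{\max}<\delta/2$;
- an integer $d\ge3$ with $\theta d\in\mathbb N$ and $(1+\sqrt{n/d})^2\le1+\theta/2$;
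- an integer $N>n$ with $n^2w\,s_{\max}/N<\delta/2$.

*Step 1: The graph.* For $d,n\ge3$, there are arbitrarily large $(d,n)$-biregular bipartite graphs whose nontrivial adjacency eigenvalues have modulus at most $\sqrt{d-1}+\sqrt{n-1}$ [11, Th. 5.6]. For $n=2$, the vertex–edge incidence graphs of the $d$-regular Ramanujan graphs of [11, Th. 5.5] satisfy the same bound.

Call the $\tau$ vertices of degree $d$ patterns, and the $d\tau/n$ vertices of degree $n$ groups. Let $\mathbf M$ be the pattern–group incidence matrix, and let $\Gamma(S)$ be the set of groups adjacent to a set $S$ of patterns. Tanner's argument [12] gives

$$(d|S|)^2\le|\Gamma(S)|\,\|\mathbf M^T\mathbf 1_S\|^2\le|\Gamma(S)|\Big(\frac{dn|S|^2}{\tau}+(\sqrt d+\sqrt n)^2|S|\Big).$$

Consequently,

$$|\Gamma(S)|\ge(1-\theta)d|S|\quad\text{whenever }|S|\le K_0=\Big\lfloor\frac{\theta\tau}{2n}\Big\rfloor. \tag{10}$$

*Step 2: The network.* Each group lists its $n$ adjacent patterns and assigns the beams $\mathbf v_1,\ldots,\mathbf v_n$ to them. Then $\Delta\le nd$ and $I=Nd\tau/n$. Set $A=Nd$, $I^{\max}=A$, and $\beta=\theta/(2A)$, so that $K_0=\lfloor\beta I\rfloor$. Take $\tau$ large enough that $K_0\ge1$.

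Using every pattern at level $1$ for a fraction $1/\tau$ gives $\phi(\overline{\mathbf Q}_i)=n/\tau$, and hence total interference $A$. Using one pattern at level $1/c$ also gives total interference $A$. In both schedules $A$ SUs are active in each slot. Lemma 11(a) yields the two lower bounds for large $L$.

*Step 3: Short schedules.* Apply Lemma 11(b) with $K=K_0$. By (10) and Hall's theorem, we can assign $(1-\theta)d$ adjacent groups to each distinct pattern among the $t_k$, with no group assigned twice. Let $\mathcal A_k'$ consist of the SUs in $\mathcal A_k$ whose group is assigned to $t_k$. Then $|\mathcal A_k\setminus\mathcal A_k'|\le\theta A$.

For $i\in\mathcal A_k'$, let $z_i^k$ be its level in slot $k$, so that $s_i(\mathbf Q^k)=sz_i^k$. For a fixed $i$, all slots with $i\in\mathcal A_k'$ have the same pattern, and hence the same beam $\mathbf v_a$. Therefore

$$\overline{\mathbf Q}_i\succeq\Big(\sum_{k:\,i\in\mathcal A_k'}\alpha_kz_i^k\Big)\mathbf v_a\mathbf v_a^H.$$

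Monotonicity of $\phi$, together with (2) and (4), gives $\sum_k\alpha_k\sum_{i\in\mathcal A_k'}z_i^k\le A/c$. Also $\sum_k\alpha_k|\mathcal A_k'|\le A$. Add zero levels to bring the total weight to $A$. Jensen's inequality then gives

$$\sum_k\alpha_k\sum_{i\in\mathcal A_k'}\log(1+sz_i^k)\le A\log(1+s/c).$$

Substituting in (7), we obtain

$$\limsup_{L\to\infty}V_{K_0}\le A\Big[\log(1+s/c)+\Big(\theta+\frac{n^2w}N\Big)s_{\max}\Big]<A\big[\log(1+s/c)+\delta\big].$$

Since $V_K$ is nondecreasing in $K$, a sufficiently large $L$ completes the proof. ∎

## Appendix D: Proof of Theorem 10

We use two results on generic $n\times n$ cross-channels [13, Ths. 1 and 6]; see also [14]. An *alignment* is a choice of $d_i$-dimensional transmit and receive subspaces for each user such that all interference is orthogonal to the receive subspaces. Almost surely:

1. every alignment satisfies $\sum_{i\ne j}d_id_j\le2\sum_id_i(n-d_i)$;
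2. any $D=2n-1\ge3$ users admit an alignment with all $d_i=1$.

*Static bound.* Choose a sequence $L\to\infty$ along which $V_1$ tends to its limit superior, optimal profiles converge to $\mathbf Q$, and each $\mathbf R_i^{-1}$ converges to some $\mathbf Z_i\preceq\mathbf I$. Let $\mathbf C_i=\sum_{j\ne i}\mathbf G_{ij}\mathbf Q_j\mathbf G_{ij}^H$, and let $\boldsymbol\Pi_i$ project onto its kernel.

We have $\mathbf Z_i\mathbf C_i=\lim(\mathbf I-\mathbf R_i^{-1})/L=\mathbf 0$, so $\mathbf Z_i\preceq\boldsymbol\Pi_i$. The limiting rate of SU $i$ is therefore at most $d_i\log(1+\lambda_{\max}(\mathbf Q_i))$, where $d_i=\operatorname{rank}(\boldsymbol\Pi_i\mathbf Q_i\boldsymbol\Pi_i)$.

Any $d_i$-dimensional subspaces of the ranges of $\mathbf Q_i$ and $\boldsymbol\Pi_i$ form an alignment. With $S=\sum_id_i$, the first result gives $S^2+\sum_id_i^2\le2nS$. Hence $S\le D$, with equality only if every $d_i\le1$. Moreover, $\phi\ge\varepsilon^2\lambda_{\max}$ gives $\sum_i\lambda_{\max}(\mathbf Q_i)\le J$.

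If $S=D$, concavity bounds the sum-rate by $D\log(1+J/D)$. Otherwise the sum-rate is at most $(D-1)\log(1+J)$, which is no larger because $J\ge D^D$.

*Hopping bound.* Let $\nu=n-\rho$. For each SU choose orthonormal vectors $\mathbf v_{i,1},\ldots,\mathbf v_{i,\nu}$ in the kernel of its estimate. Arrange a block of $D^\nu$ SUs on the grid $[D]^\nu$, and give an equal slot to each of the $\nu D^{\nu-1}$ axis-parallel lines. On a line of direction $a$, SU $i$ targets $\mathbf v_{i,a}$ as both its transmit beam and its receive filter. All SUs off the line are silent.

If the targets are used exactly, with power $z$, the total worst-case interference is $\varepsilon^2zD/\nu$. Take $z=(1-\delta/2)\nu J/D$. Since the estimates are uniformly bounded, there is an $\eta>0$ with the following property. If every line has an alignment whose unit vectors are within $\eta$ of their targets, then the resulting schedule is feasible and each active SU has SINR at least $(1-\delta)\nu J/D$, for every $L$.

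By unitary invariance of the $\mathbf G_{ij}$, the probability that a line has such an alignment does not depend on its transmit and receive targets. This probability is positive, because an alignment exists almost surely and finitely many $\eta$-neighborhoods cover the product of the unit spheres.

Different lines involve disjoint sets of cross-channels, so a block succeeds with a fixed positive probability. Among $\lfloor I/D^\nu\rfloor$ disjoint blocks, at least one succeeds with probability tending to one. ∎
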